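# Classifying Perturbation Types by Confidence: A Short Proof of the Adversarial Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained to resist one type of adversarial perturbation often fails against another. Maini, Chen, Li and Song (2020) proposed to identify the perturbation type first and then consult a predictor trained for that type. Their main theorem states that, on a Gaussian task, an adaptive $\ell_1$ or $\ell_\infty$ adversary defeats this pipeline with probability below $0.01$. We give a short proof with the same data, predictors and radii. If the attack classifier favors the more confident predictor, the pipeline is correct whenever the sum of the two predictors is correct. That sum is linear, so Hölder's inequality and one Gaussian tail finish the argument. The proof lowers the bound to $10^{-6}$ and covers both hard and softmax routing. We also compute the exact error in their companion separability theorem, which corrects its constant.

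## 1. Introduction

Small changes to an input can alter the prediction of a classifier (Goodfellow et al., 2015), and robustness in one norm need not carry over to another. Tramèr & Boneh (2019) exhibited this conflict for $\ell_1$ and $\ell_\infty$ on a task of Tsipras et al. (2019), which has one strong feature and many weak ones. For a Gaussian variant of that task with smaller radii, Maini et al. (2020) analyzed *Classify Then Predict* (CTP), in which an attack classifier routes each input to a specialized predictor. Their *adversarial trade-off* theorem says that an adversary can rarely fool both stages together. Its proof bounds the error of each predictor, conditions on the route taken, and examines ranges of the strong feature separately for each adversary.

In this work, we show that none of these steps is needed. We let the attack classifier pick the predictor whose score is larger in absolute value. The two-stage problem then reduces to a single linear classifier. The complete robustness proof consists of the three short steps in Appendix B.1.

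The ingredients are classical. Choosing the most confident predictor and adding scores are versions of the max and sum rules of classifier fusion (Kittler et al., 1998), and coincidences among such rules for two classes are well known (Alexandre et al., 2001; Kuncheva, 2002). Bai et al. (2023) use confidence to explain the robustness of mixed classifiers. Computing the robust error of a linear classifier with a dual norm is also standard (Suggala et al., 2019). Our contribution is to apply these facts to the trade-off theorem.

All references to the original analysis are to the 2020 paper. An extended version appeared as Maini et al. (2022), whose appendix we have not examined. We know of no other proof of the theorem.

## 2. Classification under Two Perturbation Types

We first recall the setting of Maini et al. (2020), keeping their numbering of the two theorems.

### 2.1. Problem Setting

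The label $y$ is uniform on $\{-1,+1\}$. Given $y$, the input $x=(x_0,\dots,x_d)$ is distributed as

$$x\sim\mathcal N(y\alpha w,\ \sigma^2 I),\qquad w=\Big(1,\tfrac1{\sqrt d},\dots,\tfrac1{\sqrt d}\Big). \tag{1}$$

As in the original, we assume throughout that

$$\alpha\ge 10\sigma>0,\qquad d\ge 100. \tag{2}$$

The standard (Bayes) classifier predicts the sign of $M(x)=w^\top x$. We write $\Phi$ for the standard normal distribution function. The numerical upper bounds in both theorems follow from the usual estimate $\Phi(-t)\le e^{-t^2/2}/(t\sqrt{2\pi})$ for $t>0$.

### 2.2. Perturbation Types

For a budget $\epsilon>0$, the two threat models are

$$\Delta_1=\{\delta:\|\delta\|_1\le\epsilon\},\qquad \Delta_\infty=\{\delta:\|\delta\|_\infty\le\epsilon/\sqrt d\}.$$

The *optimal attack* of type $p$ minimizes $y\,w^\top\delta$ over $\Delta_p$. All entries of $w$ are positive and $w_0$ is strictly the largest, so these attacks are

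$$\delta_1=-y\epsilon\,(1,0,\dots,0),\qquad \delta_\infty=-\frac{y\epsilon}{\sqrt d}\,(1,\dots,1). \tag{3}$$

### 2.3. The two optimal attacks can be told apart

**Theorem 1** (Separability, with the exact error). *Let $\epsilon=\alpha$, fix the class $y$, and let $p$ be uniform on $\{1,\infty\}$. The least possible error in predicting $p$ from $x+\delta_p$ is attained by a binary Gaussian classifier and equals*

$$\Phi\Big(-\frac{\alpha}{2\sigma}\sqrt{1+(1-d^{-1/2})^2}\Big).$$

*This is below $10^{-11}$ under (2), and below $10^{-24}$ if also $\alpha\ge16\sigma$.*

The two attacked distributions are translates of one spherical Gaussian, so only the distance between their means matters. The original statement claims $10^{-24}$ whenever $\alpha>10\sigma$ and $d>100$, which no classifier can achieve. Appendix A gives the proof and a counterexample to that constant. Theorem 2 does not depend on Theorem 1.

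## 3. Perturbation Classification by Confidence

We now allow the adversary to know the entire pipeline, and to choose both the type and the perturbation after seeing $(x,y)$.

### 3.1. The Pipeline

**$M_p$.** The label predictors are the two robust models fixed in Appendix B.1 of Maini et al. (2020):

$$M_\infty(z)=z_0,\qquad M_1(z)=\frac1{\sqrt d}\sum_{i=1}^d z_i. \tag{4}$$

Observe that $M_1+M_\infty=M$.

**$C_{adv}$.** Our attack classifier gives type $p$ the score $|M_p(z)|$:

$$C_{adv}(z)=\big(|M_1(z)|,\ |M_\infty(z)|\big). \tag{5}$$

Its prediction $\hat p(z)$ is the type with the larger score, with ties broken arbitrarily. It sees only the attacked input $z$.

**$f$.** The pipeline predicts the sign of

$$f(z)=c_1M_1(z)+c_\infty M_\infty(z).$$

Under *hard routing*, $c$ puts weight one on $\hat p(z)$ and zero on the other type. Under *softmax routing*, $c=\operatorname{softmax}(C_{adv}(z))$. The original paper defines CTP with softmax routing and analyzes it with hard routing. We treat both at once.

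### 3.2. Adversarial Trade-off

The original theorem concerns a suitably chosen attack classifier, and its proof proceeds by exhibiting one (Appendix B.4 there). This is the necessary reading, because Appendix C below shows that the conclusion can fail for a classifier that merely separates the attacks of Theorem 1. The original claim is part (a) of the following theorem, with $\epsilon=\alpha+2\sigma$ and the bound $0.01$. Part (b) verifies that our classifier does distinguish the perturbation types.

**Theorem 2** (Adversarial trade-off). *Assume (2) and let $\alpha\le\epsilon\le\alpha+2\sigma$. The predictors (4) and the attack classifier (5) have the following properties.*

*(a) Under either routing, the worst-case adversary succeeds with probability*

$$P_e=\mathbb P\big[\exists\,\delta\in\Delta_1\cup\Delta_\infty:\ y f(x+\delta)\le0\big]<10^{-6}.$$

*(b) For each $p\in\{1,\infty\}$, we have $\mathbb P[\hat p(x+\delta_p)\ne p]<10^{-6}$.*

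The idea is that a successful adversary must make one predictor wrong and also at least as confident as the other. Together, these demands push the sum of the two margins down to zero. That sum starts near $2\alpha$, and neither type of attack can move it by more than $1.1\epsilon\le1.32\alpha$. The formal proof is in Appendix B.

## 4. Comparison with the Original Analysis

Table 1 compares the two arguments for the robustness bound.

*Table 1. Two proofs of the adversarial trade-off.*

| | Maini et al. (2020) | This work |
|---|---|---|
| Attack classifier | window for $\lvert z_0\rvert$, set using $\alpha$ and $\epsilon$ | larger score, no threshold |
| Error of each $M_p$ | estimated separately | not needed |
| Conditioning on the route | yes | not needed |
| The two adversaries | one case analysis each | one inequality |
| Routing covered | hard | hard and softmax |
| Stated bound on $P_e$ | $10^{-2}$ | $10^{-6}$ |

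Changing the attack classifier is unavoidable. For some admissible parameters, the original window rule has error above $0.025$ (Appendix C).

## 5. Conclusion

With routing by confidence, the adversarial trade-off follows from the robustness of the linear score $M_1+M_\infty$. Maini et al. (2020) remark without proof that some single model resists both perturbation types on this task. Our argument shows that the standard classifier $M$ is such a model. The Gaussian task therefore shows that a two-stage pipeline can be robust, but its advantage over a single model must be established in other settings.

## A. Separability of the optimal attacks (Theorem 1)

Given $y$, the inputs $x+\delta_1$ and $x+\delta_\infty$ are Gaussian with covariance $\sigma^2I$. By (3), the distance between their means is

$$\rho=\|\delta_1-\delta_\infty\|_2=\alpha\sqrt{1+(1-d^{-1/2})^2}\ \ge\ \sqrt{1.81}\,\alpha .$$

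The likelihood ratio test minimizes the error, and here it selects the nearer mean. It errs when the noise component pointing toward the other mean exceeds $\rho/2$. This has probability $\Phi(-\rho/2\sigma)$. Finally, $\Phi(-5\sqrt{1.81})<10^{-11}$ and $\Phi(-8\sqrt{1.81})<10^{-24}$. ∎

**Note.** For $\sigma=1$, $\alpha=10.1$ and $d=121$, we have $\rho/2\sigma<7$. Every classifier then has error above $\Phi(-7)>10^{-12}$, so the original constant cannot hold. The discrepancy arises in Equation (24) of the original. It gives the centered test statistic the mean $2\alpha-\alpha/\sqrt d$, whereas the true mean is $\rho^2/2\alpha$, about half as large.

## B. Robustness of the pipeline (Theorem 2)

### B.1. The worst-case adversary

**The pipeline is correct whenever $M$ is.** Fix $z$ with $yM(z)>0$. Name the two margins $yM_1(z)$ and $yM_\infty(z)$ as $a$ and $b$, where $a$ belongs to the selected type $\hat p(z)$. Then $|a|\ge|b|$ and $a+b>0$, which force $a\ge b$. Either routing gives $a$ a weight $c\ge\frac12$, so

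$$yf(z)=ca+(1-c)b\ \ge\ \frac{a+b}2\ >\ 0.$$

**No attack moves $M$ far.** Since $\|w\|_\infty=1$ and $\|w\|_1=1+\sqrt d$, Hölder's inequality gives, for every $\delta\in\Delta_1\cup\Delta_\infty$,

$$|w^\top\delta|\le\Big(1+\frac1{\sqrt d}\Big)\epsilon\le1.1(\alpha+2\sigma).$$

Hence, on the event $G=\{yM(x)>1.1(\alpha+2\sigma)\}$, both $M$ and the pipeline are correct for all $\delta$ simultaneously.

**The event $G$ is likely.** Since $\|w\|_2^2=2$, we have $yM(x)\sim\mathcal N(2\alpha,2\sigma^2)$. Its mean exceeds the threshold in $G$ by $0.9\alpha-2.2\sigma\ge6.8\sigma$. Therefore

$$P_e\le\mathbb P[G^c]\le\Phi(-6.8/\sqrt2)<8\cdot10^{-7}.$$

This proves part (a). ∎

### B.2. Accuracy of $C_{adv}$

Let $D(z)=y\,(M_\infty(z)-M_1(z))$, so that $M_\infty(z)^2-M_1(z)^2=yM(z)\,D(z)$. On $G$, the factor $yM(z)$ is positive at $z=x+\delta_p$. The classifier therefore returns $\infty$ if $D(z)>0$, and $1$ if $D(z)<0$.

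Before the attack, $D(x)\sim\mathcal N(0,2\sigma^2)$. Adding $\delta_1$ lowers $D$ by $\epsilon$, and adding $\delta_\infty$ raises it by $(1-d^{-1/2})\epsilon$. Both amounts are at least $9\sigma$. For either $p$, it follows that

$$\mathbb P[\hat p(x+\delta_p)\neq p]\le\mathbb P[G^c]+\Phi(-9/\sqrt2)<10^{-6}.$$

This proves part (b). ∎

**Note.** The existence of a robust pipeline does not depend on the particular weights in (4). Let $M'_1,M'_\infty$ be any predictors, with robust errors $r_1,r_\infty$ against their own threat models. Select $M'_{\hat p(z)}$, but switch to the other predictor if the selected one disagrees in sign with $M(z)$. Outside an event of probability at most $r_1+r_\infty+\mathbb P[G^c]$, every attack leaves $M$ and at least one $M'_p$ correct, so this hard-routed pipeline is correct. On $x+\delta_p$, the modified rule returns $p$ except with probability at most $r_p+10^{-6}$. In particular, any two predictors with $99.9\%$ robust accuracy give $P_e<0.003$.

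## C. The original decision rule

This section is not used in the proofs above. Equation (42) of Maini et al. (2020) selects $M_\infty$ exactly when

$$\big||z_0|-\alpha\big|<\frac{\alpha+2\sigma}{\sqrt d}+\frac\alpha2 .$$

Take $\sigma=1$, $\alpha=10.1$ and $d=121$. The condition becomes $3.95<|z_0|<16.25$.

This rule separates the attacks of Theorem 1 well. For $\epsilon=\alpha$, the variable $yz_0$ is normal with unit variance. Its mean is $0$ under $\delta_1$ and $101/11$ under $\delta_\infty$. In both cases the type is misidentified with probability at most $2\Phi(-3.95)<10^{-4}$.

For $\epsilon=\alpha+2\sigma$, however, the attack $\delta_1$ gives $yz_0\sim\mathcal N(-2,1)$. Whenever $-16.25<yz_0<-3.95$, the rule selects $M_\infty$ and that predictor is wrong. Thus

$$P_e\ge\Phi(-1.95)-\Phi(-14.25)>0.025 .$$

The original rule therefore misses the bound $0.01$ on part of the stated parameter range, while the classifier (5) meets it on the whole range.
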